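\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\ii}{\mathrm{i}}
\newenvironment{proof}[1][Proof]{\par\noindent{\it #1.~}}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Cumulative Conditional Expectation from Ranks within Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how accurately $\E[V\mid U\le u]$ can be estimated from $N$ groups of $m$ pairs that share a copula but have arbitrary unknown margins. If this function has $s\ge2$ bounded derivatives and $N=o(m^{s-1}\log^s m)$, a rank estimator built from Bernstein polynomials is asymptotically normal and centered, with the variance of a single sample of size $Nm$. No estimator has the parametric rate beyond this threshold. There we find the minimax risk, with its exact constant, as long as $\log N=o(m)$. We also obtain the minimax rate without smoothness, and the rate and threshold for uniform estimation of a smooth copula.
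\end{abstract}

\section{Introduction}

The subject of this paper is the \emph{cumulative conditional expectation function} $R_C(u)=\E[V\mid U\le u]$ of a copula $C$. It is the mean outcome percentile of those whose score falls below the percentile $u$. Fern\'andez and Gonz\'alez-L\'opez \cite{FG} proposed it as an aid to decisions, approximated it by Bernstein polynomials, and gave an asymptotically normal, biased estimator for one sample.

The data behind such decisions seldom form one sample: marks from different classes or years are on different scales. We consider $N$ groups of $m$ pairs, with a common copula and arbitrary margins in each group. This is an incidental parameter problem in the sense of Neyman and Scott \cite{NS}, with two unknown functions per group. Averaging a one-sample estimator over the groups does not reduce its bias. That bias is typically of order $1/m$, and it invalidates inference once $N$ is comparable to $m$.

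Our aim is to find exactly how much of this bias can be removed. Suppose that $Q_C(x)=x(R_C(x)-\frac12)$ satisfies $|Q_C^{(s)}|\le M$ near $u$, where $s\ge2$. If $N=o(m^{s-1}\log^s m)$, the grouping costs nothing asymptotically (Theorem \ref{clt}). If $N$ is of larger order and $\log N=o(m)$, the least worst-case error of any estimator is asymptotic to
$$
\frac{\kappa_s M}{u}\left(\frac{u(1-u)}{m\log (Nm^{3/2-s})}\right)^{s/2},
$$
where $\kappa_s$ is Favard's constant. This is part of our main result, Theorem \ref{main}. Theorem \ref{copula} shows that the same threshold governs estimation of the whole copula.

\section{Cumulative conditional expectation}

Let $(U,V)$ have as distribution function a bivariate copula $C$, and let $r(x)=\E[V\mid U=x]$ be the copula regression function \cite{Sungur}. By Theorem 1 and Corollary 1 of \cite{FG},
\begin{equation}\label{Q}
Q_C(x)=\int_0^x\Big(r(t)-\frac12\Big)dt=\frac x2-\int_0^1C(x,v)\,dv .
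\end{equation}
In particular $Q_C(0)=Q_C(1)=0$ and $|Q_C'|\le\frac12$.

\begin{definition}
Fix $u\in(0,1)$, an open interval $J\subseteq(0,1)$ containing $u$, an integer $s\ge1$ and $M>0$. The class $\mathcal C_s(M)$ consists of the copulas for which $Q_C^{(s-1)}$ exists and is $M$-Lipschitz on $J$.
\end{definition}

\begin{Remark}
The class $\mathcal C_1(1/2)$ contains every copula. The hypotheses of Theorems 3 and 4 of \cite{FG} imply ours with $s=2$ and $s=3$, respectively. We ask nothing of $C$ itself, and nothing outside $J$.
\end{Remark}

We put $\beta=u(1-u)$. The letter $A$ denotes positive constants that may change from line to line. They depend only on quantities declared fixed, never on the sample sizes, the degrees or the copula. We write $a\asymp b$ if $A^{-1}b\le a\le Ab$, and $\sd$ for standard deviation. Since $|Q_C|\le1$, the derivatives of $Q_C$ of order less than $s$ are bounded on $J$, uniformly over $\mathcal C_s(M)$. As $r$ is bounded, for $s\ge2$ it has a version with
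\begin{equation}\label{lip}
|r(x)-r(u)|\le A|x-u|,\qquad x\in[0,1].
\end{equation}

The following family extends the copulas with quadratic cross sections, and it will supply the least favorable cases.

\begin{example}\label{family}
Let $f$ be a positive density on $\mathbb R$ with distribution function $F$. Let $\sup|g|<1$, and let $\psi:[0,1]\to[-1,1]$ have integral zero. Put $\bar g=\int fg$, $\Psi(y)=\int_0^y\psi$ and $\gamma=-\int_0^1\Psi$. The density $f(x)(1+g(x)\psi(y))$ on $\mathbb R\times[0,1]$ has margins $F$ and $G(y)=y+\bar g\Psi(y)$. Its distribution function is $F(x)G(y)+\Psi(y)\int_{-\infty}^xf(g-\bar g)$. Since $\int\Psi\psi=0$, formula \eqref{Q} shows that its copula satisfies
\begin{equation}\label{QC}
Q_C(F(x))=\gamma\int_{-\infty}^xf(g-\bar g),\qquad
C(x,v)=xv+\gamma^{-1}Q_C(x)\Psi(G^{-1}(v)).
\end{equation}
We use $\psi(y)=2y-1$, for which $\gamma=1/6$, and $\psi(y)=\operatorname{sign}(2y-1)$, for which $\gamma=1/4$.
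\end{example}

\section{Bernstein polynomials}

We shall approximate $Q_C(u)$ by $\int_0^1qQ_C$ for a polynomial $q$. The statistical cost of $q$ depends on its coefficients in the basis $P_{a,\ell}(x)=\binom\ell a x^a(1-x)^{\ell-a}$. To bound them we use the Bernstein--Durrmeyer operator
$$
D_\ell g=(\ell+1)\sum_{a=0}^\ell P_{a,\ell}\int_0^1P_{a,\ell}\,g .
$$
It is symmetric in $L^2[0,1]$. By \cite{Der}, the Legendre polynomial of degree $j\le\ell$ on $[0,1]$ is an eigenfunction, with eigenvalue
\begin{equation}\label{eig}
\lambda_{\ell,j}=\prod_{i=1}^j\frac{\ell+1-i}{\ell+1+i}.
\end{equation}

\begin{lemma}\label{coef}
If $p=\sum_ac_aP_{a,\ell}$ has degree at most $K\le\ell$, then
$$\frac1{\ell+1}\sum_ac_a^2\le\exp\Big(\frac{K(K+1)}{\ell+1-K}\Big)\int_0^1p^2 .$$
\end{lemma}
\begin{proof}
Write $p=D_\ell g$ with $g$ of degree at most $K$. Then $c_a=(\ell+1)\int P_{a,\ell}\,g$, so the left side equals $\int gp\le\lambda_{\ell,K}^{-1}\int p^2$. The $i$th factor of $\lambda_{\ell,K}^{-1}$ is at most $\exp(2i/(\ell+1-K))$.
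\end{proof}

Let $\mathcal E$ be the $2\pi$-periodic function of mean zero whose $s$th derivative is $\operatorname{sign}\sin x$, translated so that its maximum is at $0$. It satisfies $\mathcal E(x+\pi)=-\mathcal E(x)$. Favard's constant is $\kappa_s=\mathcal E(0)$; thus $\kappa_1=\pi/2$, $\kappa_2=\pi^2/8$ and $\kappa_3=\pi^3/24$. The Bohr--Favard inequality (see \cite{Hor}) states that $\|g\|_\infty\le\kappa_s\|g^{(s)}\|_\infty$ for every bounded $g$ on $\mathbb R$ whose Fourier transform vanishes on $(-1,1)$. We need its classical dual form, with smooth kernels.

Let $\mathcal S$ be the space of real functions whose Fourier transform is smooth and compactly supported in $(-1,1)$. For $\phi\in\mathcal S$ let $\kappa(\phi)$ be the least constant such that $\|g-\phi*g\|_\infty\le\kappa(\phi)\|g^{(s)}\|_\infty$ whenever $g^{(s-1)}$ is Lipschitz on $\mathbb R$. Fix $\phi_0\in\mathcal S$ whose transform equals $1$ near the origin.

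\begin{lemma}\label{kernel}
For every $s$, $\kappa(\phi_0)<\infty$ and $\inf_{\phi\in\mathcal S}\kappa(\phi)\le\kappa_s$.
\end{lemma}
\begin{proof}
The function $\phi_0$ has integral one and its other moments vanish. So the $s$-fold primitive $k_0$ of $\delta_0-\phi_0$, taken from $-\infty$, is rapidly decreasing, and $g-\phi_0*g=k_0*g^{(s)}$. For $\rho\in\mathcal S$ it follows that $\kappa(\phi_0+\rho^{(s)})\le\|k_0-\rho\|_1$. By the Hahn--Banach theorem, $\inf_\rho\|k_0-\rho\|_1=(k_0*h)(0)$ for some $h$ with $\|h\|_\infty\le1$ that annihilates $\mathcal S$. The transform of $k_0*h$ vanishes on $(-1,1)$, and its $s$th derivative is $h-\phi_0*h=h$. Hence $(k_0*h)(0)\le\kappa_s$.
\end{proof}

\begin{definition}\label{weights}
Fix $\delta\in(0,1)$ and $\phi\in\mathcal S$ with $\kappa(\phi)<\infty$. For integers $m\ge8$ and $1\le K\le m/2$, put $\ell=m-3$, $\sigma=(1-\delta)K/\sqrt\beta$ and $\phi_\sigma(x)=\sigma\phi(\sigma(u-x))$. Let $q$ be the sum of the terms of degree less than $K$ in the Chebyshev expansion of $\phi_\sigma$ on $[0,1]$. The weights $d_0,\dots,d_\ell$ are defined by $q=(\ell+1)\sum_ad_aP_{a,\ell}$.
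\end{definition}

\begin{theorem}\label{approx}
Put $x_a=a/\ell$ and $W=\big(1+\frac{K^2}m\big)\exp\big(\frac{K(K+1)}{2(m-2-K)}\big)$. For $C\in\mathcal C_s(M)$,
\begin{gather}
\Big|\int_0^1qQ_C-Q_C(u)\Big|\le\kappa(\phi)M\sigma^{-s}+AK^{-s-1},\qquad
\Big|\sum_ad_a-1\Big|\le AK^{-s-1},\label{bias}\\
\sum_a|d_a|\le AW,\qquad\sum_a|d_a|\,|x_a-u|^{1/2}\le AW\sqrt{\frac{\log m}K}.\label{size}
\end{gather}
\end{theorem}
\begin{proof}
Put $x(\vartheta)=(1-\cos\vartheta)/2$, so that $|x'|=\sqrt{x(1-x)}$. Up to normalization, the Chebyshev coefficients of $\phi_\sigma$ are the Fourier coefficients of $\phi_\sigma(x(\vartheta))$. Choose a smooth periodic cutoff $\zeta$, independent of $K$, equal to one near the points where $x(\vartheta)=u$ and supported where $\sigma|x'|\le(1-\delta/2)K$. Every derivative of $(1-\zeta)\phi_\sigma(x(\vartheta))$ is bounded uniformly in $K$, because $\phi$ is a Schwartz function. In the remaining part, write $\phi$ as a Fourier integral over $|\xi|<1$. For $j\ge K$ the phase $\xi\sigma(u-x(\vartheta))\pm j\vartheta$ has derivative at least $\delta j/2$ in modulus, and its higher derivatives are $O(j)$. Repeated integration by parts shows that the $j$th coefficient is $O(j^{-b})$ for every $b$, uniformly in $j\ge K$. The $j$th Chebyshev polynomial has derivative $O(j^2)$, so
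$$\|q-\phi_\sigma\|_{C^1[0,1]}=O(K^{-b})\quad\text{for every }b.$$

Extend $Q_C|_J$ to $\mathbb R$ by its Taylor polynomials of degree $s-1$ at the ends of $J$. The extension $\tilde Q$ satisfies $|\tilde Q^{(s)}|\le M$ and $|\tilde Q(x)|\le A(1+|x|)^{s-1}$. The decay of $\phi$ gives $\int_0^1qQ_C=\int_{\mathbb R}\phi_\sigma\tilde Q+O(K^{-b})$, and rescaling the definition of $\kappa(\phi)$ gives the first bound. The second follows from $\sum d_a=\int_0^1q$ and $\int\phi=1$.

The identity $(x_a-x)P_{a,\ell}=x(1-x)P_{a,\ell}'/\ell$ yields
$$(\ell+1)\sum_a(x_a-u)d_aP_{a,\ell}=(x-u)q+x(1-x)q'/\ell .$$
This polynomial has degree at most $K$ and $L^2$ norm at most $AK^{-1/2}(1+K^2/m)$. Also $\|q\|_2\le AK^{1/2}$. Applying Lemma \ref{coef} to both, and writing $t_a=K^{-1}+|x_a-u|$, we obtain $m\sum t_a^2d_a^2\le AW^2/K$. Since $\sum t_a^{-2}\le AmK$ and $\sum t_a^{-1}\le Am\log m$, the Cauchy--Schwarz inequality gives \eqref{size}.
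\end{proof}

\begin{Remark}
The idea of expanding a Chebyshev approximation of degree $K$ in a Bernstein basis of degree $m$, at a cost exponential in $K^2/m$, is due to Vinayak, Kong, Valiant and Kakade \cite{VKVK}. They obtained the rate $(m\log N)^{-1/2}$, in a range of $m$ and $N$, for the mixing law of $N$ binomial counts. Theorem \ref{approx} adds the sharp approximation constant and the localization of the weights. Localization is what preserves the parametric variance.
\end{Remark}

\section{Estimation}\label{sec:est}

We observe $n=Nm$ independent pairs $(X_{gi},Y_{gi})$, $1\le g\le N$, $1\le i\le m$. In group $g$ the distribution function is $C(F_g(x),G_g(y))$, where $F_g$ and $G_g$ are continuous and unknown. The unobserved pairs $(U_{gi},V_{gi})=(F_g(X_{gi}),G_g(Y_{gi}))$ are a sample from $C$. We omit $g$ when only one group is involved.

For $N=1$, Bernstein estimators of $C$ are treated in \cite{JSV,SST}, and estimators of regression functions and conditional distributions in \cite{KT,ST}. In panel models, the usual remedy for incidental parameters is a bias correction of fixed order; see \cite{DJ}. We know of no earlier determination of the minimax risk in the present model.

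\begin{definition}
For one group and $0\le a\le m-3$, let
$$T_a=\frac1{m(m-1)}\sum_{i\ne j}\Big(I(Y_j<Y_i)-\frac12\Big)\,I\big(\#\{l\ne i,j:X_l<X_i\}\le a\big).$$
With $\bar T_a$ the average of $T_a$ over the groups and $d_a$ as in Definition \ref{weights}, the estimator is
$$\hat R=\frac12+\frac1u\sum_{a=0}^{m-3}d_a\bar T_a .$$
\end{definition}

Conditioning on the $i$th pair and integrating by parts, we find
$$\E T_a=\int_0^1Q_C'(x)\,\mathbb P(\mathrm{Bin}(m-2,x)\le a)\,dx=(\ell+1)\int_0^1P_{a,\ell}\,Q_C .$$
Thus $u(\E\hat R-R_C(u))=\int qQ_C-Q_C(u)$, which is controlled by \eqref{bias}. To describe the fluctuations when $s\ge2$, put
$$h(x,v)=(v-r(u))I(x\le u)-C(u,v).$$

\begin{lemma}\label{var}
For every copula, $\sd(T_a)\le Am^{-1/2}$. If $s\ge2$ and $C\in\mathcal C_s(M)$, then
$$\sd\Big(T_a-\frac1m\sum_ih(U_i,V_i)\Big)\le Am^{-1/2}\big(|x_a-u|^{1/2}+m^{-1/4}\big).$$
\end{lemma}
\begin{proof}
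Let $\hat V_i=\#\{j:V_j<V_i\}/(m-1)$. Let $S$ be the set of indices of the $a+1$ smallest $U_i$, and let $S'=\{i:U_i\le x_a\}$. The last indicator in $T_a$ equals $I(i\in S)$ unless $U_i$ has rank $a+2$. Since $|S|$ is not random, for any $c\in[0,1]$,
$$T_a=\text{constant}+\frac1m\sum_{i\in S'}(\hat V_i-c)\pm\frac1m\sum_{i\in S\triangle S'}(\hat V_i-c)+O(1/m).$$
Here $S$ and $S'$ are nested, the sign depends only on the $U_i$, and $|S\triangle S'|$ has $L^4$ norm at most $A\sqrt m$. The first sum is a $U$-statistic of order two with bounded kernel. This proves the first claim.

Now take $c=r(u)$. In the second sum write
$$\hat V_i-c=(\hat V_i-V_i)+(V_i-r(U_i))+(r(U_i)-r(u)).$$
The three parts contribute at most $A/m$, $Am^{-3/4}$ and $Am^{-1/2}(|x_a-u|+m^{-1/2})$ in $L^2$. For the first, $\max_i|\hat V_i-V_i|$ has $L^4$ norm at most $Am^{-1/2}$ by the Dvoretzky--Kiefer--Wolfowitz inequality. For the second, the terms are independent and centered given the $U_i$. For the third, use \eqref{lip}: each $U_i$ involved lies between $x_a$ and the order statistic $U_{(a+1)}$, and these differ by at most $Am^{-1/2}$ in $L^4$.

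By Hoeffding's decomposition, the first sum equals
$$\text{constant}+\frac1m\sum_i\big[(V_i-r(u))I(U_i\le x_a)-C(x_a,V_i)\big]$$
up to $A/m$ in $L^2$. The summands are independent, and each differs from $h(U_i,V_i)$ by at most $A|x_a-u|^{1/2}$ in $L^2$.
\end{proof}

Let $\bar h$ be the average of $h(U_{gi},V_{gi})$ over all $n$ pairs. We always take $K\ge\sqrt m/A$. Lemma \ref{var}, Theorem \ref{approx} and the independence of the groups then give
\begin{equation}\label{sd}
\sd(\hat R)\le\frac{AW}{\sqrt n},\qquad\text{and for }s\ge2,\quad
\sd(\hat R-\bar h/u)\le\frac{AW\sqrt{\log m}}{m^{1/4}\sqrt n}.
\end{equation}

\begin{theorem}\label{clt}
Take $\phi=\phi_0$, $\delta=1/2$ and $K=\lfloor\frac12\sqrt{m\log m}\rfloor$, a choice that does not involve $s$, $M$ or $N$. If $s\ge2$, $C\in\mathcal C_s(M)$, $m\to\infty$ and $N=o(m^{s-1}\log^sm)$, then
$$\sqrt{Nm}\,\big(\hat R-R_C(u)\big)\leadsto\mathcal N\big(0,\,u^{-2}\operatorname{Var}h(U,V)\big).$$
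\end{theorem}
\begin{proof}
The bias is $O((m\log m)^{-s/2})=o(n^{-1/2})$. Since $W\le Am^{1/8}\log m$, the second bound in \eqref{sd} is also $o(n^{-1/2})$. Apply the central limit theorem to $\bar h$.
\end{proof}

\begin{Remark}
Integrating formula (2) of \cite{FG} over $v$ shows that this is the variance of the one-sample limit in their Theorem 4. The closed form printed there needs correction: under independence it gives $(1-u)/(4u)$, whereas the variance is $(1-u)/(12u)$.
\end{Remark}

To compare $\hat R$ with all other procedures, define
$$\mathcal R(m,N)=\inf_{\tilde R}\ \sup_{C\in\mathcal C_s(M)}\ \sup_{(F_g,G_g)_{g\le N}}\E|\tilde R-R_C(u)|.$$
The infimum runs over all measurable functions of the data, not only rank statistics. Put $N_s=N$ if $s=1$, and $N_s=Nm^{3/2-s}$ if $s\ge2$.

\begin{theorem}\label{main}
\begin{enumerate}
\item[(a)] For all $m\ge1$ and $1\le N\le e^m$,
$$\mathcal R(m,N)\asymp(Nm)^{-1/2}+(m\log(eN))^{-s/2}.$$
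\item[(b)] Let $m\to\infty$ and $\log N=o(m)$. Suppose either that $s\ge2$ and $N/(m^{s-1}\log^sm)\to\infty$, or that $s=1$, $M\le1/4$ and $N\to\infty$. Then
$$\mathcal R(m,N)\sim\frac{\kappa_sM}u\Big(\frac{u(1-u)}{m\log N_s}\Big)^{s/2}.$$
For $s=1$ the upper bound holds for every $M$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of the upper bounds]
(a) We may assume that $m$ is large. Take $\phi=\phi_0$, $\delta=1/2$ and $K=\lfloor\sqrt{m\log(eN)/(20s)}\rfloor$. Then $K\le m/4$, $W\le AN^{1/(10s)}$, and the bias has the required order. For $s=1$, \eqref{sd} gives $\sd(\hat R)\le Am^{-1/2}N^{-2/5}$, which suffices. For $s\ge2$ it gives
$$\sd(\hat R)\le An^{-1/2}\big(1+N^{1/(10s)}m^{-1/5}\big).$$
If $N\le m^{2s}$, this is at most $An^{-1/2}$. Otherwise it is at most $AN^{-9/20}$, and
\begin{equation}\label{large}
N^{-9/20}\le A(m\log(eN))^{-s/2}\qquad\text{for }N>m^{2s}.
\end{equation}

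(b) Put $L=\log N_s$, so that $L\to\infty$ and $L=o(m)$. Fix $\delta$, choose $\phi$ with $\kappa(\phi)\le\kappa_s+\delta$ by Lemma \ref{kernel}, and take $K=\lfloor(1-\delta)\sqrt{mL}\rfloor$. The bias is at most
$$(1+o(1))\frac{(\kappa_s+\delta)M}{u(1-\delta)^{2s}}\Big(\frac\beta{mL}\Big)^{s/2},$$
and eventually $W^2\le e^{(1-\delta)L}$. For $s=1$ we get $\sd(\hat R)\le Am^{-1/2}e^{-\delta L/2}$. For $s\ge2$ we get
$$\sd(\hat R)\le An^{-1/2}+Am^{-s/2}e^{-\delta L/2}\sqrt{\log m},$$
where the hypothesis on $N$ implies $L\ge\frac12\log m$ and $n/(mL)^s\to\infty$. In both cases $\sd(\hat R)=o((mL)^{-s/2})$. Finally let $\delta\to0$.
\end{proof}

The lower bounds are proved in the next section. We first record two consequences.

\begin{corollary}
Let $s\ge2$ and $m\to\infty$. Then $\mathcal R(m,N)=O((Nm)^{-1/2})$ if and only if $N=O(m^{s-1}\log^sm)$.
\end{corollary}
\begin{proof}
For $N\le e^m$ use part (a). For $N>e^m$, enlarging the groups cannot increase the risk, so $\mathcal R(m,N)\ge\mathcal R(\lceil\log N\rceil,N)\ge A^{-1}(\log N)^{-s}$.
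\end{proof}

The inclusion of $\mathcal C_1(1/4)$ in $\mathcal C_1(1/2)$, the class of all copulas, gives the second.

\begin{corollary}
If $N\to\infty$ and $\log N=o(m)$, the minimax risk over all copulas lies between $\pi/8-o(1)$ and $\pi/4+o(1)$ times $\sqrt{(1-u)/(um\log N)}$.
\end{corollary}

\begin{example}
If $s=2$ and $N=\lfloor m^a\rfloor$, the risk has order $(Nm)^{-1/2}$ for $0\le a\le1$. For $a>1$ it is asymptotic to $\pi^2M(1-u)/((8a-4)m\log m)$.
\end{example}

\section{Lower bounds}\label{sec:low}

The ranks of one group determine the random permutation studied in \cite{HKMRS,BG}. Its law depends on the copula through an $m$-fold product, so the moment matching used for mixtures in \cite{VKVK} does not suffice. We use oscillating alternatives, as is customary in deconvolution \cite{BT}, and hide their phase by means of the translation invariance of ranks.

First we show that the raw observations offer nothing beyond their ranks. This use of Ramsey's theorem follows \cite{MSM}.

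\begin{lemma}\label{ramsey}
Let $C_0,C_1$ be absolutely continuous copulas, and $P_0,P_1$ the corresponding laws of the two rank vectors of one group. For every estimator, the supremum of the risk over these two copulas and all margins is at least
$$\tfrac12|R_{C_0}(u)-R_{C_1}(u)|\,\big(1-d_{TV}(P_0^{\otimes N},P_1^{\otimes N})\big).$$
\end{lemma}
\begin{proof}
After truncation the estimator has the form $(1-\varphi)R_{C_0}(u)+\varphi R_{C_1}(u)$ with $0\le\varphi\le1$. Its two risks add up to $|R_{C_0}(u)-R_{C_1}(u)|(1+\E_0\varphi-\E_1\varphi)$. It suffices to find margins under which $\varphi$ has nearly the same two expectations as a $[0,1]$-valued function of the ranks.

Given a set $z$ of $2n$ positive integers, cut it into $2N$ consecutive blocks of size $m$, one for each group and coordinate. For each configuration $\pi$ of all the ranks, form data whose integer parts are the elements of the blocks, ordered according to $\pi$, and whose fractional parts are independent and uniform. Let $\varphi_\pi(z)$ be the mean of $\varphi$ on these data. There are finitely many $\pi$. So for $\epsilon>0$, Ramsey's theorem gives an infinite set $Z$ and numbers $\bar\varphi_\pi\in[0,1]$ with $|\varphi_\pi(z)-\bar\varphi_\pi|\le\epsilon$ for all $\pi$ and all $z\subset Z$.

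Take $2N$ consecutive blocks of $B$ elements of $Z$. Let each margin be uniform on the union of the intervals $[j,j+1)$, with $j$ in its block. Replacing a copula density by its averages on the $B\times B$ grid changes it by $o(1)$ in $L^1$ as $B\to\infty$. After this replacement the fractional parts are independent and uniform, given the integer parts. The integer parts are distinct with probability $1-o(1)$. Hence $|\E_j\varphi-\E_j\bar\varphi_\pi|\le\epsilon+o(1)$ for $j=0,1$.
\end{proof}

\begin{theorem}\label{lower}
Let $m,L\to\infty$ with $L=o(m)$ and $N_s\le e^L$. If $s=1$, assume $M\le1/4$. Then
$$\mathcal R(m,N)\ge(1-o(1))\frac{\kappa_sM}u\Big(\frac\beta{mL}\Big)^{s/2}.$$
\end{theorem}
\begin{proof}
\emph{The margin.} Consider the asymmetric Laplace density, equal to $\beta e^{(1-u)x}$ for $x\le0$ and to $\beta e^{-ux}$ for $x>0$. Its $u$-quantile is $0$, and its Fisher information for location is $\beta$. Fix $\eta>0$, convolve it with the $\mathcal N(0,\eta^2)$ density, and translate the result $f$ so that $F(0)=u$. Then $f(0)\to\beta$ as $\eta\to0$. Convolution does not increase Fisher information, so $\int f'^2/f\le\beta$.

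The function $f$ is entire, $|f'|\le f$ on $\mathbb R$, and $|f(x+\ii z)|\le e^{z^2/(2\eta^2)}f(x)$. By Cauchy's estimates, $|f^{(j)}(x+\ii z)|\le Af(x)$ for $|z|\le1$ and each fixed $j$. Since $\int f(x+\ii z)dx=1$, for $|z|\le1$ we have
\begin{equation}\label{az}
a(z):=\int\frac{|f(x+\ii z)|^2}{f(x)}dx=1+\int\frac{|f(x+\ii z)-f(x)|^2}{f(x)}dx\le1+\beta z^2+A|z|^3 .
\end{equation}

\emph{The copulas.} Fix $\delta\in(0,1)$ and put $k=\sqrt{(1+\delta)\beta mL}$ and $\tau=k/m$. Then $\tau\to0$ and $k\tau\to\infty$. If $s=1$, take $w=1$ and $\psi(y)=\operatorname{sign}(2y-1)$. If $s\ge2$, take $w(x)=e^{-x^2/(2\tau^2)}$ and $\psi(y)=2y-1$. Let $C_\theta$ be the copula of Example \ref{family} with
$$g(x)=\varepsilon\,w(x)\,\mathcal E'(kx+\theta),\qquad
\varepsilon=(1-\delta)\frac M\gamma\Big(\frac{f(0)}k\Big)^{s-1}.$$
For $s=1$ the condition $\sup|g|<1$ follows from $M\le1/4$. For $s\ge2$ it holds eventually, because $\varepsilon\to0$.

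We have $\int|(fw)''|\le A/\tau$, and $\mathcal E$ has a bounded primitive. For $\theta=0$, two integrations by parts give
$$\int_{-\infty}^0fg=\frac{\varepsilon f(0)\kappa_s}k+O\Big(\frac\varepsilon{k^2\tau}\Big),\qquad
\bar g=O\Big(\frac\varepsilon{k^2\tau}\Big).$$
Passing to $\theta=\pi$ changes the sign of $g$. By \eqref{QC},
\begin{equation}\label{sep}
Q_{C_0}(u)=-Q_{C_\pi}(u)=(1-\delta+o(1))\,\kappa_sM\Big(\frac{f(0)}k\Big)^s .
\end{equation}

Both copulas eventually belong to $\mathcal C_s(M)$. For $s=1$ this follows from $Q'\circ F=\gamma(g-\bar g)$. For $s\ge2$ we have $Q^{(s)}\circ F=\gamma(\frac1f\frac d{dx})^{s-1}g$ almost everywhere. From $f(x)\ge f(0)e^{-|x|}$ we get $\sup wf^{1-s}=(1+o(1))f(0)^{1-s}$ and $|w^{(j)}|f^{1-s}\le A\tau^{-j}$. So the term in which every derivative falls on $\mathcal E'$ is at most $(1-\delta+o(1))M$ in modulus, and the other terms are $O(1/(k\tau))$.

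\emph{The law of the ranks.} Let $P_\theta$ be the law of the rank vectors of one group under $C_\theta$. For a possible value $\omega$, let $E_\omega\subset(\mathbb R\times[0,1])^m$ be the set of samples with these ranks. Adding $t$ to every first coordinate preserves $E_\omega$. Therefore
$$\Phi_t(\omega):=P_{kt}(\omega)=\int_{E_\omega}p_t^{\otimes m},\qquad
p_t(x,y)=f(x-t)\big[1+\varepsilon w(x-t)\mathcal E'(kx)\psi(y)\big].$$
In this formula $t$ has left the oscillating factor. So $\Phi_t$ extends to an entire function of $t$, by dominated convergence. It also has period $2\pi/k$. Write $\Phi_t=\sum_jc_je^{\ii jkt}$. The coefficient $c_0$ is a positive probability vector, and $c_{-j}=\bar c_j$. Put $z=\tau/\beta$, and let $\langle\cdot\rangle$ denote the average over $t\in[0,2\pi/k]$. A shift of the contour gives
\begin{equation}\label{shift}
c_j=e^{-jkz}\big\langle\Phi_{t-\ii z}\,e^{-\ii jkt}\big\rangle .
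\end{equation}
With $\|c\|^2=\sum_\omega|c(\omega)|^2/c_0(\omega)$, we claim that
\begin{equation}\label{cj}
\|c_j\|^2\le A\,\frac{N_s}N\,a(z)^me^{-2jkz},\qquad j\ge1 .
\end{equation}

If $s=1$, two applications of the Cauchy--Schwarz inequality give
$$e^{2jkz}\|c_j\|^2\le\Big\langle\sum_\omega\frac{|\Phi_{t-\ii z}(\omega)|^2}{\Phi_t(\omega)}\Big\rangle
\le\Big\langle\Big(\int\frac{|p_{t-\ii z}|^2}{p_t}\Big)^m\Big\rangle=a(z)^m,$$
where we used $w=1$ and $\int\psi=0$.

If $s\ge2$, let $\nu$ be the uniform law of the ranks under independence. We first compare $c_0$ with $\nu$. The likelihood ratio with respect to independence is at least $\exp(-A\varepsilon\sum_iw(X_i))$. Under independence this symmetric function of the $X_i$ is independent of the ranks. Jensen's inequality therefore gives
$$P_\theta(\omega)/\nu(\omega)\ge\exp(-A\varepsilon m\tau)=\exp(-A\varepsilon k).$$
Since $\varepsilon k$ is bounded, $c_0\ge\nu/A$.

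Now let $f_t(x,y)=f(x-t)$. By analytic continuation, $\int_{E_\omega}f_t^{\otimes m}=\nu(\omega)$ for complex $t$ too. In $L^2(1/f_t)$ the function $f_{t-\ii z}$ has squared norm $a(z)\ge1$. It is orthogonal to $p_{t-\ii z}-f_{t-\ii z}$, because $\int\psi=0$. That difference has squared norm $b_t\le A\varepsilon^2\tau$, because $|w(x+\ii z)|=e^{1/(2\beta^2)}w(x)$. In particular $mb_t\le Ak^{3-2s}\le Am^{3/2-s}$. Hence
\begin{align*}
\sum_\omega\frac{|\Phi_{t-\ii z}(\omega)-\nu(\omega)|^2}{\nu(\omega)}
&\le\int\frac{|p_{t-\ii z}^{\otimes m}-f_{t-\ii z}^{\otimes m}|^2}{f_t^{\otimes m}}\\
&=(a(z)+b_t)^m-a(z)^m\le Am^{3/2-s}a(z)^m .
\end{align*}
Subtracting $\nu$ from $\Phi_{t-\ii z}$ does not affect \eqref{shift} for $j\ge1$. So \eqref{cj} holds in this case as well.

\emph{Conclusion.} We have $kz=m\beta z^2=(1+\delta)L$ and $z\to0$. By \eqref{az} and \eqref{cj},
$$N\chi^2(P_\theta,c_0)\le N\Big(2\sum_{j\ge1}\|c_j\|\Big)^2\le AN_se^{-(1+\delta-o(1))L}\to0 .$$
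The $\chi^2$ divergence of the $N$-fold products is $(1+\chi^2)^N-1$. It follows that $d_{TV}(P_0^{\otimes N},P_\pi^{\otimes N})\to0$. Apply Lemma \ref{ramsey} with \eqref{sep}, and then let $\delta$ and $\eta$ tend to zero.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
For (b), take $L=\log N_s$ in Theorem \ref{lower}.

For (a), first compare independence with the Farlie--Gumbel--Morgenstern copula of parameter $\theta=c/\sqrt n$, with uniform margins and a small fixed $c>0$. The latter has $Q_C(x)=-\theta x(1-x)/6$, and the $\chi^2$ divergence per pair is $\theta^2/9$. The two-point bound gives $\mathcal R(m,N)\ge A^{-1}n^{-1/2}$.

Next suppose that $\epsilon_j=\mathcal R(m_j,N_j)(m_j\log(eN_j))^{s/2}\to0$ along a sequence with $N_j\le e^{m_j}$. Choose integers $t_j\to\infty$ with $t_j^{3s/2}\epsilon_j\to0$. Theorem \ref{lower} applies to $N_j$ groups of size $t_j^2m_j$, with $L=t_j\log(eN_j)$ and with $\min(M,1/4)$ in place of $M$. Since observations can be discarded,
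$$\mathcal R(m_j,N_j)\ge\mathcal R(t_j^2m_j,N_j)\ge A^{-1}\big(t_j^3m_j\log(eN_j)\big)^{-s/2},$$
which contradicts the choice of $t_j$.
\end{proof}

\section{Estimation of the copula}

The limit theorem of \cite{FG} was deduced from the one in \cite{JSV} for the Bernstein copula estimator. We end with the grouped counterpart of that result. For $s\ge2$ and $M\ge2$, let $\mathcal D_s(M)$ be the class of copulas whose partial derivatives of orders $1,\dots,s-1$ exist and are $M$-Lipschitz. Denote the first partial derivatives by $C^{(1)},C^{(2)}$. Let $\alpha_n$ be the empirical process of the $n$ pairs $(U_{gi},V_{gi})$, and put
$$\mathcal G_n(x,v)=\alpha_n(x,v)-C^{(1)}(x,v)\alpha_n(x,1)-C^{(2)}(x,v)\alpha_n(1,v).$$
By Donsker's theorem, $\mathcal G_n$ converges weakly to the centered Gaussian limit $\mathcal G_C$ of the one-sample empirical copula process.

\begin{theorem}\label{copula}
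For $1\le N\le e^m$,
$$\inf_{\hat C}\ \sup_{C\in\mathcal D_s(M)}\ \sup_{(F_g,G_g)_{g\le N}}\E\|\hat C-C\|_\infty\asymp(Nm)^{-1/2}+(m\log(eN))^{-s/2}.$$
A rank estimator attains this rate. If $m\to\infty$ and $N=o(m^{s-1}\log^sm)$, it satisfies $\sqrt{Nm}(\hat C-C)\leadsto\mathcal G_C$ in $\ell^\infty([0,1]^2)$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} By \eqref{Q}, an estimator of $C$ yields one of $Q_C(u)$ with no larger error. For the copulas of Theorem \ref{lower}, the bound on $Q^{(s)}$ holds on all of $(0,1)$, and the same computation shows that the lower derivatives tend to zero. The derivatives of $\Psi\circ G^{-1}$ stay bounded, since $\bar g\to0$. By \eqref{QC}, these copulas lie in $\mathcal D_s(2)$ if they are built with a sufficiently small constant in place of $M$. So do the Farlie--Gumbel--Morgenstern copulas with small parameter. The arguments of Section \ref{sec:low} therefore apply.

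\emph{A Bernstein statistic.} For the upper bound we may assume that $m$ is large. Put $b=\lfloor m/3\rfloor$, and now let $\ell=b-1$. Choose three disjoint blocks of size $b$ in a group. For $0\le i,j\le\ell$, let $\xi_i$ be the $(i+1)$th smallest $U$ in the first block, and $\zeta_j$ the $(j+1)$th smallest $V$ in the second. Let $H_{ij}$ be the proportion of the third block with $U\le\xi_i$ and $V\le\zeta_j$. This is a rank statistic. Let $\bar H_{ij}$ be its average over all choices of blocks and all groups, and put
$$\tilde C(x,v)=\sum_{i,j}\bar H_{ij}P_{i,\ell}(x)P_{j,\ell}(v).$$
Since $\xi_i$ has density $bP_{i,\ell}$, and likewise $\zeta_j$, we have $\E\tilde C=(D_\ell\otimes D_\ell)C$.

\emph{Its fluctuations.} For any sample size $n$ there is a random $\Gamma\ge1$, with each moment bounded by an absolute constant, such that
\begin{equation}\label{holder}
|\alpha_n(y)-\alpha_n(y')|\le\Gamma(|y-y'|+1/n)^{1/3},\qquad y,y'\in[0,1]^2 .
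\end{equation}
Indeed, take $p\ge24$ and a dyadic grid of mesh $2^{-i}\ge1/n$. By Rosenthal's inequality, an increment between neighbors has $L^p$ norm $O(2^{-i/2})$. The largest one thus has norm $O(2^{-5i/12})$. Chaining gives \eqref{holder} on the finest such grid. Monotonicity extends it to the square, at a cost $O(n^{-1/2})$.

Let $\alpha^1,\alpha^2,\alpha^3$ be the empirical processes of the blocks. We have $H_{ij}=C(\xi_i,\zeta_j)+b^{-1/2}\alpha^3(\xi_i,\zeta_j)$ and $\xi_i=(i+1)/b-b^{-1/2}\alpha^1(\xi_i,1)$, with a similar identity for $\zeta_j$. At $(x,v)=(i/\ell,j/\ell)$, Taylor's formula and \eqref{holder} give
$$H_{ij}=C(x,v)+b^{-1/2}\big[\alpha^3(x,v)-C^{(1)}(x,v)\alpha^1(x,1)-C^{(2)}(x,v)\alpha^2(1,v)\big]+O(\Gamma^2m^{-2/3}),$$
where $\Gamma$ is the largest of the three variables in \eqref{holder}. Average over the choices of blocks, center, and average over the independent groups. By the Marcinkiewicz--Zygmund inequality, $\sqrt n(\bar H_{ij}-\E\bar H_{ij})-\mathcal G_n(x,v)$ has $L^{24}$ norm at most $Am^{-1/6}$. The maximum of its modulus over $i,j$ therefore has mean at most $Am^{-1/12}$.

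Let $B_l$ be the Bernstein operator of degree $l$ in each variable. The process $\mathcal G_n$ satisfies \eqref{holder} with $A\Gamma$ in place of $\Gamma$, so $\E\|B_l\mathcal G_n-\mathcal G_n\|_\infty\le Al^{-1/6}$ for $l\le n$. Put $Z=\sqrt n(\tilde C-\E\tilde C)$ and $Z_0=B_l\mathcal G_n$ with $l=\lfloor m^{2/5}\rfloor$. Since $\E\|Z-B_\ell\mathcal G_n\|_\infty\le Am^{-1/12}$, we conclude that
\begin{equation}\label{ZZ}
\E\|Z-Z_0\|_\infty+\E\|Z_0-\mathcal G_n\|_\infty\le Am^{-1/15},\qquad\E\|Z_0\|_\infty\le A .
\end{equation}

\emph{Removing the bias.} The operator $\mathcal Lp=-(x(1-x)p')'$ has the Legendre polynomials as eigenfunctions, with eigenvalues $j(j+1)$. For $t(\vartheta)=p((1-\cos\vartheta)/2)$ it equals $-t''-t'\cot\vartheta$. Since $t'(0)=t'(\pi)=0$, Bernstein's inequality gives $\|\mathcal Lp\|_\infty\le2\|t''\|_\infty\le2k^2\|p\|_\infty$ in degree at most $k$. From \eqref{eig} one obtains the known factorization (cf.\ \cite{BX})
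$$\lambda_{\ell,j}=\prod_{a>\ell}\Big(1-\frac{j(j+1)}{a(a+1)}\Big).$$
Invert each factor $I-\mathcal L/(a(a+1))$ by its Neumann series. On polynomials of degree at most $k\le\ell/2$, with the supremum norm, this gives
\begin{equation}\label{inv}
\|D_\ell^{-1}-I\|\le e^{4k^2/b}-1 .
\end{equation}

Fix a smooth function $\rho$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Let $S_K$ multiply the $j$th Legendre coefficient by $\rho(j/K)$. These operators are uniformly bounded on $C[0,1]$; see \cite[\S2.6]{DX}, applied to zonal functions on the sphere $\mathbb S^2$. They commute with $D_\ell$ and reproduce polynomials of degree at most $K/2$. Define
$$\hat C=\mathcal T\tilde C,\qquad\mathcal T=(D_\ell^{-1}S_K)\otimes(D_\ell^{-1}S_K),\qquad K=\lfloor c\sqrt{m\log(eN)}\rfloor .$$
By \eqref{inv}, we can fix $c=c(s)>0$ so that $K\le\ell/2$ and $\|\mathcal T\|\le AN^{1/(40s)}$. Then $\E\hat C=(S_K\otimes S_K)C$, and Jackson's theorem in each variable gives $\|\E\hat C-C\|_\infty\le AK^{-s}$.

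For large $m$ we have $l\le K/2$, so \eqref{inv} also gives $\|\mathcal TZ_0-Z_0\|_\infty\le Am^{-1/5}\|Z_0\|_\infty$. Together with \eqref{ZZ}, this yields
$$\E\big\|\sqrt n(\hat C-\E\hat C)-\mathcal G_n\big\|_\infty\le AN^{1/(40s)}m^{-1/15}.$$
If $N\le m^{2s}$, the right side is at most $Am^{-1/60}$. Otherwise $\E\|\hat C-\E\hat C\|_\infty\le AN^{-9/20}$, and \eqref{large} applies. This proves the rate. Finally, if $N=o(m^{s-1}\log^sm)$, then eventually $N\le m^{2s}$. Also $\sqrt nK^{-s}\to0$, as one sees by separating the cases $N\le\sqrt m$ and $N>\sqrt m$. The weak convergence follows.
\end{proof}

\begin{Remark}
Within the range $N\le e^m$, Theorem \ref{main} gives the order of the risk everywhere, and its constant under the hypotheses of part (b). We have not determined the constant at the threshold $N\asymp m^{s-1}\log^sm$, for $\log N\asymp m$, or for $s=1$ with $M>1/4$. In the last case our two bounds differ by a factor of at most two.
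\end{Remark}

\end{document}
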